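# The Exact Price of an Untrusted Server for Link Reconstruction at Large Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under link local differential privacy (LDP), a server that wants to train a graph neural network can first estimate the graph from perturbed adjacency lists. Blink (Zhu, Tan and Xiao, CCS 2023) does this by combining randomized response with a prior based on node degrees. We determine how far this design can go with the best prior, and whether any other local protocol can go further.

The benchmark is an arbitrary trusted curator with pure 2ε₀-edge differential privacy, the guarantee that ε₀-link LDP gives to a link. Consider graphs with n nodes and average degree at most d. Let ε → ∞, however slowly, with ε₀/ε tending to a limit in (0,1) and ε/ln(n/d) tending to a limit below ½. We turn the curator into a prior under which randomized response with budget ε has, on every such graph, at most

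$$\rho=\lim\frac{\min\{\varepsilon,\ \frac12\ln(n/d)-\varepsilon_0\}}{\varepsilon-\varepsilon_0}$$

times the curator's expected ℓ₁ error, up to a factor 1+o(1) and an additive o(dn). The denoiser takes exponential time.

We then show, on d-regular graphs with 2d dividing n, that ρ is optimal in two senses. No ε-link LDP protocol has a smaller ratio, even with arbitrary interaction and knowledge of the graph distribution. Nor does any 2ε-edge private release that is fixed before the distribution is known, even one made by a trusted curator.

## 1 Introduction

The links on which a graph neural network (GNN) is trained often record private relationships. Link LDP lets each node randomize its adjacency list so that no server has to be trusted with it. The server then faces an estimation problem: it must recover as much of the graph as it can from the randomized messages.

Zhu, Tan and Xiao [1] proposed a Bayesian solution, Blink. Nodes send randomized response and noisy degrees, and the server fits a prior to the degrees and computes a matrix $P$ of posterior link probabilities. Their Theorem 4.4 bounds $\mathbb E\|P-A\|_{1,1}$ by $2\|A\|_{1,1}+n/(2\varepsilon_d)$, where $A$ is the adjacency matrix and $\varepsilon_d$ is the budget spent on degrees. They list improving this bound as future work. Note that the empty graph has error $\|A\|_{1,1}$.

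There is much to gain from a better prior. On a random disjoint union of triangles, Blink's $P$ does no better than the empty graph until $\varepsilon\approx\frac12\ln n$. A server that looks for triangles recovers almost every link once $\varepsilon$ passes $\frac13\ln n$ (Remark 4.6). Other graph families have other structure, and one might expect each to call for its own randomizer, for several rounds, or for a trusted curator. We ask how much these can gain over keeping randomized response and changing only the prior.

**Challenges.** The class of competitors is very large. A curator may be designed for a single graph family, and it may use links that it will never recover as evidence about other links. Randomized response spends the budget of each link on that link alone. An upper bound must therefore extract a usable prior from a mechanism about which nothing is known except its privacy. A matching lower bound must defeat local protocols that know the graph distribution and may interact for any number of rounds.

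**Contribution.** For pure differential privacy, and for budgets that grow as in Definition 3.1, we determine the optimal ratio $\rho$.

1. *Randomized response attains $\rho$.* From any $2\varepsilon_0$-edge private estimator we construct a denoiser, not an efficient one, whose error is at most $\rho+o(1)$ times that estimator's error plus $o(dn)$. This holds on every graph of average degree at most $d$ (Theorem 4.2 and Corollary 4.3).
2. *No local protocol does better.* When $2d$ divides $n$, there is a distribution on $d$-regular graphs from which a curator recovers a $1-1/\rho-o(1)$ fraction of the links. On it, every $\varepsilon$-link LDP protocol is asymptotically no better than the empty graph (Theorem 5.1).
3. *No fixed release does better.* The same gap holds against any $2\varepsilon$-edge private release that is chosen before the distribution. Here the winning competitor is itself a one-round local protocol (Theorem 5.2).

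For example, suppose that $\varepsilon+\varepsilon_0\le\frac12\ln(n/d)$. Doubling the budget then brings randomized response within a factor 2 of every curator, and adding 10% brings it within a factor 11. Neither factor can be lowered.

**Paper organization.** Section 2 fixes notation and Section 3 states the problem. Section 4 presents the denoiser and its guarantees. Section 5 presents the lower bounds and their hard instances. Section 6 discusses related work and Section 7 concludes. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Graphs and reconstruction error

We identify a graph $G$ on $n$ nodes with its set of links, a subset of the $N=\binom n2$ pairs. We write $A_v$ for the adjacency list of node $v$, and $\mathcal G_d$ for the set of graphs with $|G|\le dn/2$.

An *estimator* $M$ maps a graph to a random graph. We write $M(T\mid G)=\Pr[M(G)=T]$ and

$$\mathrm{err}_M(G)=\mathbb E|M(G)\,\triangle\, G|=\mathrm{miss}_M(G)+\mathrm{false}_M(G),$$

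where $\mathrm{miss}_M(G)=\mathbb E|G\setminus M(G)|$ and $\mathrm{false}_M(G)=\mathbb E|M(G)\setminus G|$.

This is half the metric of [1], and it covers soft estimates. Indeed, given $P\in[0,1]^{n\times n}$ with zero diagonal, keep each pair $uv$ with probability $(P_{uv}+P_{vu})/2$. The resulting graph has expected error $\frac12\|P-A\|_{1,1}$.

### 2.2 Central and local differential privacy

**Definition 2.1 (η-edge DP).** A mechanism $M$, with any output space, is $\eta$-edge DP if $M(o\mid G)\le e^{\eta|G\triangle G'|}M(o\mid G')$ for all graphs $G,G'$ and all outputs $o$.

We call such a mechanism a *curator*, since it may see the whole graph.

In a *local protocol*, the server and the nodes exchange messages for finitely many rounds. A node's messages depend on its own list, its own coins and the earlier messages. The transcript $o$ contains all messages and the server's coins. Its law therefore factorizes as

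$$\Pr[o\mid G]=f_0(o)\prod_v f_v(o,A_v).\tag{1}$$

**Definition 2.2 (ε-link LDP).** A local protocol is $\varepsilon$-link LDP if changing one bit of $A_v$ changes $f_v(o,A_v)$ by a factor of at most $e^\varepsilon$, for every $v$ and $o$.

For one round this is the definition in [1]. In general it holds whenever the budgets of the randomizers run by each node add up to at most $\varepsilon$. A link lies in two lists, so an $\varepsilon$-link LDP protocol is $2\varepsilon$-edge DP. For continuous outputs, probabilities should be read as densities and sums over $o$ as integrals.

## 3 Problem Statement

We compare $\varepsilon$-link LDP protocols with $2\varepsilon_0$-edge DP curators. The latter include all $\varepsilon_0$-link LDP protocols. The integer $d\ge1$ and both budgets may depend on $n$, and all limits are taken as $n\to\infty$. Let $L=\ln(n/d)$.

**Definition 3.1 (Regular budgets).** The budgets are *regular* if

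$$\varepsilon\to\infty,\qquad \varepsilon_0/\varepsilon\to\kappa\in(0,1),\qquad \varepsilon/L\to\alpha\in[0,\tfrac12).$$

In that case we set

$$\rho=\lim\frac{\min\{\varepsilon,\ L/2-\varepsilon_0\}}{\varepsilon-\varepsilon_0}=\frac{\min\{1,\ \frac1{2\alpha}-\kappa\}}{1-\kappa}\in(1,\infty),\tag{2}$$

with $1/0=\infty$.

**Definition 3.2 (Achievable ratio).** A number $c$ is *achievable* if, for every sequence of $2\varepsilon_0$-edge DP estimators $M$, there is a sequence of $\varepsilon$-link LDP estimators $\Pi$ with

$$\mathrm{err}_\Pi(G)\le(c+o(1))\,\mathrm{err}_M(G)+o(dn)\quad\text{uniformly over }G\in\mathcal G_d.$$

Our goal is to find the smallest achievable ratio. The comparison is made graph by graph, so it implies the same comparison for every graph family and every distribution on $\mathcal G_d$.

**Remark 3.3.** Budgets beyond $L/2$ need no prior. Keeping the pairs that both endpoints report under randomized response has error at most $2e^{-\varepsilon}|G|+e^{-2\varepsilon}N$. This is $o(dn)$ once $\varepsilon-L/2\to\infty$.

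## 4 Our approach

The nodes run plain randomized response. The server converts the competing estimator $M$ into a prior, samples a graph from a posterior, and then removes false links with a small part of the evidence that it has held back.

Throughout this section $M$ is $2\varepsilon_0$-edge DP, and

$$g=2(\varepsilon-\varepsilon_0)\ge4,\qquad\varepsilon_2=\ln g,\qquad\varepsilon_1=\varepsilon-\varepsilon_2,\qquad\lambda=g-2\ln g-1.$$

Thus $\lambda=2\varepsilon_1-2\varepsilon_0-1>0$.

### 4.1 Client-side noise injection

Each node flips every bit of its list independently with probability $1/(1+e^\varepsilon)$ and sends the result [2]. This is $\varepsilon$-link LDP. It is Blink's client with no budget spent on the degree, and it does not depend on $M$.

### 4.2 Server-side denoising

**Splitting the evidence.** We use the following special case of an observation of Kairouz, Oh and Viswanath [3].

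**Lemma 4.1.** From a randomized response with budget $\varepsilon_1+\varepsilon_2$, the server can generate two randomized responses of the same bit, with budgets $\varepsilon_1$ and $\varepsilon_2$, that are independent given the bit.

Apply the lemma to every received bit. For $i=1,2$, let $Y_i$ be the set of pairs for which the $i$-th responses of both endpoints equal 1. Given $G$, all the events $\{uv\in Y_i\}$ are independent, and

$$\Pr[uv\notin Y_i]\le2e^{-\varepsilon_i}\ \text{ if }uv\in G,\qquad\Pr[uv\in Y_i]\le e^{-2\varepsilon_i}\ \text{ if }uv\notin G.\tag{3}$$

**Constructing the prior.** Fix a parameter $p\in[0,e^{-2\varepsilon_0}]$ and let $\theta=pe^{2\varepsilon_0}\le1$. With $0^0=1$, give each graph $S$ the weight

$$w(S)=\sum_T 2^{-|T|}\,\theta^{|S\setminus T|}\,M(T\mid S).\tag{4}$$

When $p=0$, this is the probability of getting $S$ back if one runs $M$ on $S$ and then deletes each output link with probability $\frac12$. A positive $p$ also gives weight to links that $M$ fails to return.

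> **Algorithm 1** (Denoiser $\Pi_{M,p}$)
>
> 1. Compute $Y_1$ and $Y_2$ from the received lists.
> 2. Sample $S\subseteq Y_1$ with probability proportional to $w(S)e^{\lambda|S|}$.
> 3. Return $S\cap Y_2$.

Step 2 is well defined because $w(\emptyset)>0$. It samples from the posterior for the prior $w$ in the model where $Y_1$ is obtained from $S$ by adding each other pair with probability $e^{-\lambda}$.

### 4.3 Theoretical analysis for utility

Our main upper bound is not asymptotic and makes no assumption on the graph.

**Theorem 4.2.** Let $M$ be a $2\varepsilon_0$-edge DP estimator, let $\varepsilon\ge\varepsilon_0+2$, and let $0\le p\le e^{-2\varepsilon_0}$. For every graph $G$,

$$\mathrm{err}_{\Pi_{M,p}}(G)\le\frac{\min\{2\varepsilon,\ \ln(1/p)-2\varepsilon_0\}\,\mathrm{miss}_M(G)+\mathrm{false}_M(G)+5|G|+pN}{\lambda}.$$

**Corollary 4.3.** For regular budgets, $p=d/n$ and every $G\in\mathcal G_d$,

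$$\mathrm{err}_{\Pi_{M,p}}(G)\le(\rho+o(1))\,\mathrm{err}_M(G)+O(dn/\varepsilon).$$

In particular, $\rho$ is achievable in one round, with a client that does not depend on $M$.

If the curator recovers almost all links, a vanishing relative increase of the budget is enough.

**Corollary 4.4.** Let $\varepsilon_0\to\infty$. Suppose that a $2\varepsilon_0$-edge DP estimator has error $o(dn)$ uniformly on a family $\mathcal F\subseteq\mathcal G_d$. Then so does a denoiser of randomized response with some budget $\varepsilon=(1+o(1))\varepsilon_0$.

A single prior can also compete with many curators at once. Let

$$\mathrm{OPT}(G)=\min_M\max_{G'\cong G}\mathrm{err}_M(G'),$$

where $M$ ranges over $2\varepsilon_0$-edge DP estimators. This is the error of the best curator that is told $G$ up to the names of its nodes.

**Corollary 4.5.** For regular budgets with $d=6$, one denoiser of randomized response has error at most $(\rho+o(1))\,\mathrm{OPT}(G)+O(n/\varepsilon)$ on every planar graph $G$.

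**Remark 4.6 (Comparison with the degree prior).** An elementary example shows that the choice of prior matters. Fix $d\ge2$, and let $G$ be a uniformly random partition of the nodes into $(d+1)$-cliques.

The noisy degrees are independent of $G$, and Blink's entry $P_{uv}$ depends only on them and on the two reports about $uv$. Given these, the odds that $uv\in G$ are at most $e^{2\varepsilon}d/(n-1-d)$. Hence $P$ has expected error at least that of the empty graph whenever $\varepsilon\le\frac12\ln\frac{n-1-d}{d}$.

Now output all $(d+1)$-cliques of mutually reported pairs instead. A set of $d+1$ nodes that meets $j\ge2$ true cliques contains at least $(d+1)(j-1)/2$ non-links. The expected number of such sets in the output is therefore $O\big(n(ne^{-(d+1)\varepsilon})^{j-1}\big)$. A true clique is lost with probability $O(e^{-\varepsilon})$. So the error is $o(n)$ as soon as $\varepsilon-\frac{\ln n}{d+1}\to\infty$.

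**Remark 4.7 (Limitations).** Algorithm 1 sums over exponentially many graphs. Its additive term is small only when $\varepsilon-\varepsilon_0$ is large, so we claim no numerical gain at the budgets $\varepsilon\le8$ tested in [1]. Our results concern pure DP and reconstruction error. They do not bound the accuracy of a trained GNN.

## 5 Lower bounds

### 5.1 Optimality of the ratio

The protocol of Section 4 has two handicaps: it is local, and its messages are chosen without knowing the graph family. We show that either handicap alone forces the ratio $\rho$. Recall that on a $d$-regular graph the empty estimate has error $dn/2$.

**Theorem 5.1 (Local protocols).** Let the budgets be regular and let $2d$ divide $n$. There is a distribution on $d$-regular graphs under which

- some $2\varepsilon_0$-edge DP estimator has expected error at most $(1/\rho+o(1))\,dn/2$, and
- every $\varepsilon$-link LDP estimator has expected error at least $(1-o(1))\,dn/2$.

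The local protocol may depend on the distribution and may use any number of rounds.

**Theorem 5.2 (Fixed releases).** Let the budgets be regular and let $2d$ divide $n$. For every $2\varepsilon$-edge DP mechanism $R$, there is a distribution on $d$-regular graphs under which

- some one-round $\varepsilon_0$-link LDP estimator has expected error at most $(1/\rho+o(1))\,dn/2$, and
- every estimate computed from $R(G)$ has expected error at least $(1-o(1))\,dn/2$.

The estimate may depend on the distribution.

In both theorems the $o(1)$ terms depend only on the sequence $(n,d,\varepsilon,\varepsilon_0)$.

**Remark 5.3 (Implications of Theorems 5.1 and 5.2).** Averaging the inequality of Definition 3.2 over the distribution of Theorem 5.1 gives $c\ge\rho$. Together with Corollary 4.3, this shows that the smallest achievable ratio is exactly $\rho$. In particular, Blink's degree message cannot lower the ratio, whatever share of the budget it receives.

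Without extra budget, no finite ratio is possible.

**Corollary 5.4.** Let $\varepsilon\to\infty$ and $\varepsilon/L\to\alpha<\frac12$, and let $2d$ divide $n$. There is a distribution on $d$-regular graphs under which a $2\varepsilon$-edge DP estimator has expected error $o(dn)$, while every $\varepsilon$-link LDP estimator has expected error at least $(1-o(1))\,dn/2$.

### 5.2 Hard instances

**Blocks.** Let $m=n/(2d)$. Divide the nodes into $d$ left groups and $d$ right groups of $m$ nodes each. A *block* consists of one left group and one right group. We place a perfect matching in each of the $d^2$ blocks, which gives a $d$-regular graph with $d^2m=dn/2$ links. It remains to describe one block.

**Parameters.** Fix $\rho'\in(1,\rho)$ and set

$$\ell=\Big\lfloor\Big(1-\frac1{\rho'}\Big)m\Big\rfloor,\quad k=\Big\lfloor\frac{e^{\varepsilon_0-1}}{\varepsilon}\Big\rfloor,\quad\gamma=(1-\kappa)\Big(\frac\rho{\rho'}-1\Big),\quad D=\Big(\frac m{k^2}\Big)^{\ell}e^{\gamma\varepsilon m}.\tag{5}$$

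Regularity gives $m\to\infty$ and $\ln k=\varepsilon_0-o(\varepsilon)$. For large $n$ we have $k^2\le e^{2\varepsilon}\le m$, and hence $D\ge e^{\gamma\varepsilon m}$.

**Cores and colors.** Let $\pi$ be the uniform distribution on perfect matchings $\mu$ of the block, and let $\mu(u)$ denote the partner of $u$. A *core* is a matching with $\ell$ links that covers the first $\ell$ left nodes. We write $C(\mu)$ for the core contained in $\mu$.

For each ordered pair $(u,v)$ of nodes on opposite sides, draw an independent uniform *color* $h_u(v)\in\mathbb Z_k$. Let

$$b(\mu)=\big(h_u(\mu(u))\big)_u\in\mathbb Z_k^{2m}.$$

**The codebook.** Form a set $\mathcal C$ by including each pair $(C,b)$, with $C$ a core and $b\in\mathbb Z_k^{2m}$, independently with probability $1/D$. The *seed* $\omega=(h,\mathcal C)$ defines a family and a measure,

$$\mathcal F_\omega=\{\mu:(C(\mu),b(\mu))\in\mathcal C\},\qquad\pi_\omega(\mu)=D\,\pi(\mu)\,\mathbf 1[\mu\in\mathcal F_\omega].$$

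Theorem 5.2 uses the normalization of $\pi_\omega$. Theorem 5.1 uses a mixture of $m^3$ such measures.

### 5.3 Technical novelty

The following accounting is only intuition for (2). The codebook makes the colors of the links outside the core informative about the core. A protocol that knows the seed can ask every node for the color of its partner, and so collects about $2\varepsilon_0$ nats from every link. A mechanism that does not know the seed gains an extra $2(\varepsilon-\varepsilon_0)$ nats on each core link. However, it loses $2\min\{\varepsilon_0,L/2-\varepsilon\}$ nats about the colors of each other link. The gain and the loss balance when the core holds a $1-1/\rho$ fraction of the links.

For Theorem 5.1 we hide the seed among $m^3$ candidates. A curator finds it with constant budget. A local protocol cannot exploit the candidates: by (1), the likelihood of any transcript on a block is determined up to scale by $m^2$ numbers, which is too few to fit $m^3$ independent seeds.

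The new ingredients are the prior (4) and this core-and-color construction. The standard tools used to analyze them are credited below.

## 6 Related work

**Graph estimation under link LDP.** Blink [1] is the closest work and the source of our question. LDPGen [4] collects degree vectors with respect to a partition of the nodes, and our color reports are of a similar kind. Degree-preserving randomized response [5] and EdgeRefine [6] refine randomized response using degrees and Jaccard similarity, respectively. Estimation rates have been studied for particular models, including the β-model [7] and random dot-product graphs [8]. We are not aware of an earlier result that compares a local reconstruction method with all curators, graph by graph.

**Universal optimality.** Ghosh, Roughgarden and Sundararajan [9] proved that, for a single count, the geometric mechanism followed by a remapping is optimal for every prior. Brenner and Nissim [10] showed that exact universal optimality fails for histograms and for several counts, and suggested looking for approximate versions. Zhang [11] determines a price of universality for the value of information in releasing one private state. Corollary 4.3 and Theorem 5.2 give a sharp approximate version for sparse graphs under ℓ₁ loss.

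Comparing against competitors with a smaller budget is familiar from instance optimality [12]. It goes back to the paging bound of Sleator and Tarjan [13], whose form the ratio $\varepsilon/(\varepsilon-\varepsilon_0)$ shares.

**Lower bounds for local protocols.** Kasiviswanathan et al. [14] separated local from central privacy when each record has a single owner. For graphs, where a link has two owners, Eden et al. [15] proved lower bounds for triangle counting, and Chen and Peng [16] study the power of interaction in subgraph counting. The factorization (1) is the rectangle property of communication protocols. Sampling polynomially many seeds and taking a union bound is in the spirit of Newman [17].

**Planted subgraphs.** The set of mutual reports is essentially a planted graph together with Erdős–Rényi noise. Lee, Pernice, Rajaraman and Zadik [18] describe the limits of recovery in that model through variants of expectation thresholds. Their observation channel is fixed, whereas we optimize over all private channels. Our weights $w$ play a role similar to that of fractional covers in their work. Lemma A.1 is a spread condition in the sense of [19].

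**Information-theoretic tools.** Bounding the risk of a posterior sample by an exponential moment and a prior-mass estimate is standard; see Zhang [20]. Our codebook uses random binning as in Slepian and Wolf [21], and Lemma A.2 is a collision estimate of the kind behind the leftover hash lemma [22]. Colors and seeds are selected with the exponential mechanism [23].

## 7 Conclusion

For regular budgets, the price of an untrusted server in link reconstruction is the ratio $\rho$ in (2), up to an additive $o(dn)$. One round of randomized response followed by Bayesian denoising attains it. Degree messages, specialized randomizers and interaction can help on particular graph families, but they do not lower this ratio.

Several questions remain. We do not know the best ratio at small constant budgets, or against curators with approximate DP. It would also be useful to identify broad graph families on which the guarantee of Theorem 4.2 can be reached in polynomial time.

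## A Complete proofs

### A.1 Proof of Lemma 4.1

Let $W(o\mid x)$ be the joint law of the two desired responses to the bit $x$, and let $f=1/(1+e^{\varepsilon_1+\varepsilon_2})$. On receiving $y$, the server outputs $o$ with probability

$$W'(o\mid y)=\frac{(1-f)W(o\mid y)-fW(o\mid1-y)}{1-2f}.$$

These numbers sum to 1. They are nonnegative because $W(o\mid1-y)\le\frac{1-f}{f}W(o\mid y)$. Finally, expanding gives $(1-f)W'(o\mid x)+fW'(o\mid1-x)=W(o\mid x)$. ∎

### A.2 Proof of Theorem 4.2

Fix $G$. Write $\eta=2\varepsilon_0$ and $\Lambda=\min\{2\varepsilon,\ln(1/\theta)\}$, which is the minimum in the theorem. Define

$$Z=\sum_{S\subseteq Y_1}w(S)e^{\lambda(|S|-|G|)},\qquad\Phi(S)=\lambda|G\setminus S|+|S\setminus G|.$$

**Step 1: privacy limits the total weight.** We claim that

$$\sum_Sw(S)e^{-\eta|S\setminus G|}\le2^{|G|}(1+p)^N.\tag{6}$$

Expand $w$ by (4) and consider the term of a pair $(S,T)$. Partition $S$ into

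$$S_1=S\cap G,\qquad S_2=S\setminus(G\cup T),\qquad S_3=(S\cap T)\setminus G.$$

Privacy gives $M(T\mid S)\le e^{\eta|S_3|}M(T\mid S_1\cup S_2)$. Also $\theta^{|S\setminus T|}\le\theta^{|S_2|}$ and $|S\setminus G|=|S_2|+|S_3|$. Since $\theta e^{-\eta}=p$, the term is at most

$$2^{-|T|}\,p^{|S_2|}\,M(T\mid S_1\cup S_2).$$

Summing over $S_3\subseteq T$ cancels the factor $2^{-|T|}$. Summing next over $T$ leaves $p^{|S_2|}$. Summing over all sets of pairs $S_2$ and all $S_1\subseteq G$ gives (6).

**Step 2: the error of the sample is controlled by $Z$.** Condition on $Y_1$. Since $|S|-|G|=|S\setminus G|-|G\setminus S|$, Jensen's inequality gives

$$\mathbb E[\Phi(S)\mid Y_1]\le\ln\mathbb E[e^{\Phi(S)}\mid Y_1]=\ln\sum_{S\subseteq Y_1}w(S)e^{(\lambda+1)|S\setminus G|}-\ln Z.$$

By (3), a fixed graph $S$ lies in $Y_1$ with probability at most $e^{-2\varepsilon_1|S\setminus G|}$. Moreover $\lambda+1-2\varepsilon_1=-\eta$. We average over $Y_1$, apply Jensen's inequality to the first logarithm, and use (6):

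$$\mathbb E\,\Phi(S)\le|G|\ln2+pN-\mathbb E\ln Z.\tag{7}$$

**Step 3: accuracy of $M$ makes $Z$ large.** By (4), $Z$ is a sum over pairs $(S,T)$. For each $T$, keep only the term of one set $S_T\subseteq G\cap Y_1$. Privacy gives $M(T\mid S_T)\ge e^{-\eta|G\setminus S_T|}M(T\mid G)$, and $\lambda+\eta\le2\varepsilon_1$. Hence

$$Z\ge\sum_TM(T\mid G)\,2^{-|T|}\,\theta^{|S_T\setminus T|}\,e^{-2\varepsilon_1|G\setminus S_T|}.$$

There are two cases.

- If $\Lambda=2\varepsilon$, take $S_T=G\cap Y_1\cap T$. Then $S_T\setminus T$ is empty, and $|G\setminus S_T|\le|G\setminus Y_1|+|G\setminus T|$.
- Otherwise take $S_T=G\cap Y_1$. Then $|S_T\setminus T|\le|G\setminus T|$, and $\theta=e^{-\Lambda}$.

In both cases,

$$Z\ge e^{-2\varepsilon_1|G\setminus Y_1|}\sum_TM(T\mid G)\,2^{-|T|}e^{-\Lambda|G\setminus T|}.\tag{8}$$

We have $|T|\le|G|+|T\setminus G|$. By (3), we also have $2\varepsilon_1\mathbb E|G\setminus Y_1|\le4\varepsilon_1e^{-\varepsilon_1}|G|\le(4/e)|G|$. Jensen's inequality applied to the sum in (8) now yields

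$$-\mathbb E\ln Z\le\Lambda\,\mathrm{miss}_M(G)+\mathrm{false}_M(G)+(\ln2+4/e)|G|.$$

Since $2\ln2+4/e<3$, substituting into (7) gives

$$\mathbb E\,\Phi(S)\le\Lambda\,\mathrm{miss}_M(G)+\mathrm{false}_M(G)+3|G|+pN.\tag{9}$$

**Step 4: filtering.** The set $Y_2$ is independent of $S$, and $e^{-\varepsilon_2}=1/g$. By (3) and $\lambda\le g\le g^2$,

$$\mathbb E|(S\cap Y_2)\triangle G|\le\mathbb E|G\setminus S|+\frac{2|G|}g+\frac{\mathbb E|S\setminus G|}{g^2}\le\frac{\mathbb E\,\Phi(S)+2|G|}\lambda.$$

Together with (9), this proves the theorem. ∎

### A.3 Proofs of Corollaries 4.3–4.5

*Corollary 4.3.* For large $n$ we have $g\ge4$ and $p=e^{-L}\le e^{-2\varepsilon_0}$. Then $\Lambda=2\min\{\varepsilon,L/2-\varepsilon_0\}\ge g\ge1$, and $\lambda=(2-o(1))(\varepsilon-\varepsilon_0)=\Theta(\varepsilon)$. So $\Lambda/\lambda\to\rho$. Finally, $5|G|+pN\le3dn$. ∎

*Corollary 4.4.* Suppose that the error on $\mathcal F$ is at most $\xi dn$, with $\xi\to0$. Take $p=0$ and $\varepsilon=(1+\sqrt\xi)\varepsilon_0+\sqrt{\varepsilon_0}$. Then $\lambda\sim2(\sqrt\xi\,\varepsilon_0+\sqrt{\varepsilon_0})$. Theorem 4.2 bounds the error by $O(\sqrt\xi+1/\sqrt{\varepsilon_0})\,dn$. ∎

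*Corollary 4.5.* Planar graphs lie in $\mathcal G_6$, and they form $J=e^{O(n)}$ isomorphism classes [24]. Let $M_j$ attain OPT for the $j$-th class, and let $M=\frac1J\sum_jM_j$. This mixture is $2\varepsilon_0$-edge DP. Run $\Pi_{M,6/n}$.

In (8), use $M(T\mid G)\ge M_j(T\mid G)/J$, where $j$ is the class of $G$. Then (9) holds with $M_j$ in place of $M$ and an additional term $\ln J=O(n)$. The rest follows as for Corollary 4.3. ∎

### A.4 Analysis of one block

We use the notation of Section 5.2, with $\rho'$ fixed and $n$ large. Let $q=e^{2\varepsilon}/m$. Since $\alpha<\frac12$, we have $q\le m^{-c_0}$ for a constant $c_0>0$.

Call a nonnegative function $F$ on the matchings of the block, perfect or not, *admissible* if adding one link multiplies its value by at most $e^{2\varepsilon}$. If the rest of the graph is fixed, the likelihood of any output of a $2\varepsilon$-edge DP mechanism is admissible.

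For a measure $\sigma$, write $\sigma(F)=\sum_z\sigma(z)F(z)$. Let $\nu$ be the law of the matching obtained from $\mu\sim\pi$ by deleting each link independently with probability $\frac12$. In Lemmas A.1–A.3, $F$ is admissible and does not depend on the seed.

**Lemma A.1.** For every matching $T$, we have $\pi(F\cdot\mathbf 1[T\subseteq\mu])\le(2e)^mq^{|T|}\nu(F)$.

*Proof.* Let $t=|T|$ and $\mu\supseteq T$. The matching $\mu\setminus T$ has $t!$ completions, so $\nu(\mu\setminus T)=2^{-m}\,t!\,\pi(\mu)$. Therefore

$$\pi(\mu)F(\mu)\le\frac{2^me^{2\varepsilon t}}{t!}\,\nu(\mu\setminus T)F(\mu\setminus T).$$

Sum over $\mu\supseteq T$, noting that the matchings $\mu\setminus T$ are distinct. Then use $m^t/t!\le e^m$. ∎

**Lemma A.2.** There is a number $\tau$, independent of $F$ and with $\ln\tau^2=-(\gamma+o(1))\varepsilon m$, such that every fixed function $0\le\varphi\le F$ satisfies

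$$\mathbb E_\omega|\pi_\omega(\varphi)-\pi(\varphi)|\le\tau\sqrt{\pi(F)\nu(F)}.$$

*Proof.* Given $h$, the quantity $\pi_\omega(\varphi)$ is a sum of independent terms, one for each pair $(C,b)$. Its mean is $\pi(\varphi)$, and its variance is at most

$$D\sum_{\mu,\mu'}\pi(\mu)\pi(\mu')F(\mu)F(\mu')\,\mathbf 1[C(\mu)=C(\mu'),\ b(\mu)=b(\mu')].$$

Let $T=\mu\cap\mu'$. The cores agree exactly when $C(\mu)\subseteq T$. There are $2(m-|T|)$ nodes with different partners in $\mu$ and $\mu'$, so $\Pr_h[b(\mu)=b(\mu')]=k^{-2(m-|T|)}$. Averaging over $h$ and applying Lemma A.1 to the sum over $\mu'$, we obtain

$$\mathbb E_\omega(\pi_\omega(\varphi)-\pi(\varphi))^2\le D\sum_\mu\pi(\mu)F(\mu)\sum_{C(\mu)\subseteq T\subseteq\mu}k^{-2(m-|T|)}(2e)^mq^{|T|}\nu(F).$$

The inner sum has at most $2^m$ terms. So the right side is at most $\tau^2\pi(F)\nu(F)$, where

$$\tau^2=D\,(4e)^m\,q^\ell\max\{q,k^{-2}\}^{m-\ell}.$$

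By (5), $Dq^\ell=(e^{2\varepsilon}/k^2)^\ell e^{\gamma\varepsilon m}$. Using $\ln m=L-\ln2$ and $\ln k=\varepsilon_0-o(\varepsilon)$, we get

$$\frac{\ln\tau^2}m=2\Big(1-\frac1{\rho'}\Big)(\varepsilon-\varepsilon_0)-\frac2{\rho'}\min\Big\{\frac L2-\varepsilon,\ \varepsilon_0\Big\}+\gamma\varepsilon+o(\varepsilon).$$

The minimum equals $\min\{L/2-\varepsilon_0,\varepsilon\}-(\varepsilon-\varepsilon_0)$, which is $(\rho-1+o(1))(\varepsilon-\varepsilon_0)$ by (2). Hence

$$\frac{\ln\tau^2}m=2(\varepsilon-\varepsilon_0)\Big(1-\frac\rho{\rho'}\Big)+\gamma\varepsilon+o(\varepsilon)=-\gamma\varepsilon+o(\varepsilon).$$

The lemma follows from the Cauchy–Schwarz inequality. ∎

For a measure $\sigma$ on perfect matchings, define

$$B(\sigma,F)=\min_H\sum_\mu\sigma(\mu)F(\mu)|H\triangle\mu|=\sum_{uv}\min\big\{\sigma(F\cdot\mathbf 1[uv\in\mu]),\ \sigma(F\cdot\mathbf 1[uv\notin\mu])\big\}.\tag{10}$$

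Here $uv$ ranges over the $m^2$ left–right pairs of the block, and $H$ ranges over sets of such pairs. The function $B$ is concave in $\sigma$, and it is monotone and positively homogeneous in $F$.

If $\mu\sim\sigma/\sigma(1)$ is observed through likelihoods $F_o$, then the least possible expected error is

$$\frac1{\sigma(1)}\sum_oB(\sigma,F_o).\tag{11}$$

Let $\Delta_\omega(F)=\max\{0,\ m\pi(F)-B(\pi_\omega,F)\}$.

**Lemma A.3.** There is a sequence $\zeta\to0$, independent of $F$, such that $\mathbb E_\omega\Delta_\omega(F)\le\zeta m(\pi(F)+\nu(F))$.

*Proof.* For $\sigma=\pi$, the minimum in (10) is attained by the set $H$ of pairs with $\pi(F\cdot\mathbf 1[uv\in\mu])>\pi(F)/2$. This set is a matching, so it has at most $2^m$ subsets.

Let $t=\lceil m/\sqrt{\ln m}\rceil$. Then $|H\triangle\mu|\ge m-t-m\,\mathbf 1[|H\cap\mu|\ge t]$. A union bound over the $t$-element subsets of $H$, together with Lemma A.1, gives

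$$B(\pi,F)\ge(m-t)\pi(F)-m(4e)^mq^t\nu(F).$$

Next, apply Lemma A.2 to each of the $2m^2$ functions on the right of (10). This gives

$$\mathbb E_\omega|B(\pi_\omega,F)-B(\pi,F)|\le2m^2\tau\sqrt{\pi(F)\nu(F)}\le m^2\tau(\pi(F)+\nu(F)).$$

We may therefore take $\zeta=t/m+(4e)^mq^t+m\tau$. This tends to zero because $q^t\le e^{-c_0m\sqrt{\ln m}}$. ∎

We now show that a protocol that knows the seed can find the core.

**Lemma A.4.** For each seed there is a one-round $(\varepsilon_0-1)$-link LDP protocol $\Pi_\omega$ on the block, whose output is a core or the empty graph, such that

$$\mathrm{fail}(\omega):=\sum_\mu\pi_\omega(\mu)\Pr[\Pi_\omega(\mu)\ne C(\mu)]$$

satisfies $\mathbb E_\omega\,\mathrm{fail}(\omega)\to0$.

*Proof.* Node $u$ gives weight $e^{\varepsilon_0-1}$ to each color of the form $h_u(v)$, where $v$ is a neighbor on the opposite side of the block. It gives weight 1 to every other color. It reports one color with probability proportional to its weight.

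Adding a neighbor multiplies each weight, and also their sum, by a factor in $[1,e^{\varepsilon_0-1}]$. So the report is $(\varepsilon_0-1)$-link LDP for lists of every degree.

Let $r=2m/\sqrt\varepsilon$. The server looks for some $\mu'\in\mathcal F_\omega$ such that $b(\mu')$ is within Hamming distance $r$ of the reports. It outputs $C(\mu')$, or the empty graph if there is no such $\mu'$.

Every $\mu$ lies in $\mathcal F_\omega$ with probability $1/D$, whatever $h$ is. Hence

$$\mathbb E_\omega\,\mathrm{fail}(\omega)=\sum_\mu\pi(\mu)\Pr[\Pi_\omega(\mu)\ne C(\mu)\mid\mu\in\mathcal F_\omega].$$

Fix $\mu$. Under this conditioning $h$ is still uniform. Given $h$, every pair other than $(C(\mu),b(\mu))$ still lies in $\mathcal C$ with probability $1/D$.

Each node reports a wrong color with probability at most $ke^{-(\varepsilon_0-1)}\le1/\varepsilon$. By Markov's inequality, more than $r$ reports are wrong with probability at most $1/\sqrt\varepsilon$.

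If at most $r$ reports are wrong and the server fails, then $\mathcal C$ contains a pair $(C',b(\mu)+a)$ with the following properties:

- $C'\ne C(\mu)$;
- $a\in\mathbb Z_k^{2m}$ has at most $2r$ nonzero entries;
- $h_u(v)=b(\mu)_u+a_u$ and $h_v(u)=b(\mu)_v+a_v$ for every $uv\in C'$.

There are at most $4^mk^{2r}$ choices of $a$. The colors of the links in $C'\setminus\mu$ are independent of each other and of $b(\mu)$. So for fixed $a$ and $C'$, the third property has probability at most $k^{-2|C'\setminus\mu|}$. Moreover,

$$\sum_{C'}k^{-2|C'\setminus\mu|}\le(1+m/k^2)^\ell\le2^m(m/k^2)^\ell.$$

Such a pair therefore exists in $\mathcal C$ with probability at most

$$8^mk^{2r}(m/k^2)^\ell/D\le8^me^{4m\sqrt\varepsilon-\gamma\varepsilon m}\to0.\qquad∎$$

**Good seeds.** Lemma A.2 with $\varphi=F=1$ gives $\mathbb E|\pi_\omega(1)-1|\le\tau$. By Markov's inequality we can enlarge the sequence $\zeta\to0$ so that

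$$|\pi_\omega(1)-1|\le\zeta\quad\text{and}\quad\mathrm{fail}(\omega)\le\zeta$$

hold together with probability at least $\frac12$. Call such a seed *good*. From now on, seeds are drawn conditioned on being good. This at most doubles the expectation of any nonnegative variable. In particular, for every fixed admissible $F$ and every fixed $\mu$,

$$\mathbb E\,\Delta_\omega(F)\le2\zeta m(\pi(F)+\nu(F)),\qquad\Pr[\mu\in\mathcal F_\omega]\le2/D.\tag{12}$$

Outputting the correct core has error $m-\ell$, and any output of $\Pi_\omega$ has error at most $2m$. So for a good seed, the expected error of $\Pi_\omega$ under $\pi_\omega/\pi_\omega(1)$ is at most

$$m-\ell+\frac{2m\zeta}{1-\zeta}=\Big(\frac1{\rho'}+o(1)\Big)m.\tag{13}$$

We prove Theorems 5.1 and 5.2 with a fixed $\rho'<\rho$ in place of $\rho$. The $o(1)$ terms will depend only on $\rho'$ and on the parameter sequence. Letting $\rho'$ increase to $\rho$ slowly enough with $n$ then gives the theorems as stated.

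### A.5 Proof of Theorem 5.1

Draw $K=m^3$ independent good seeds $\omega_1,\dots,\omega_K$, and let $\bar\pi=\frac1K\sum_j\pi_{\omega_j}$. Then $|\bar\pi(1)-1|\le\zeta$. Each block will receive an independent sample from $\bar\pi/\bar\pi(1)$. We show that each of the two required properties holds with probability tending to one over the seeds, so some choice of seeds has both.

**Local protocols fail.** For $y\in[-2\varepsilon,2\varepsilon]^{m^2}$, define the admissible function

$$F_y(z)=\exp\Big(\sum_{uv\in z}y_{uv}\Big).$$

Consider the grid of vectors $y$ whose entries are multiples of $m^{-2}$. It has at most $(4\varepsilon m^2+1)^{m^2}=e^{O(m^2\ln m)}$ points.

For a fixed grid point, the $K$ variables

$$\frac{\Delta_{\omega_j}(F_y)}{m(\pi(F_y)+\nu(F_y))}$$

are independent and lie in $[0,1]$. By (12), their means are at most $2\zeta$. By Hoeffding's inequality, their average exceeds $\zeta'=2\zeta+m^{-1/4}$ with probability at most $e^{-2m^{5/2}}$.

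A union bound shows that, with probability tending to one, this happens at no grid point. Concavity of $B$ then gives, on the whole grid,

$$B(\bar\pi,F_y)\ge m\pi(F_y)-\zeta'm(\pi(F_y)+\nu(F_y)).$$

Rounding an arbitrary $y$ towards zero onto the grid changes $F_y$ by a factor in $[e^{-1/m},e^{1/m}]$. By monotonicity and homogeneity, every nonnegative multiple $F$ of any $F_y$ therefore satisfies

$$B(\bar\pi,F)\ge e^{-2/m}m\,\pi(F)-\zeta'm(\pi(F)+\nu(F)).\tag{14}$$

Now take any $\varepsilon$-link LDP protocol and one block, and condition on the matchings in all other blocks. Let $F_o(z)$ be the probability of transcript $o$ when this block contains the matching $z$. If $F_o(\emptyset)=0$, then $F_o$ vanishes identically by privacy.

Otherwise we use (1). Each node meets at most one link of $z$. So a link $uv\in z$ changes only the factors $f_u$ and $f_v$, by amounts that do not depend on the rest of $z$. It follows that $F_o=F_o(\emptyset)F_y$ for some $y\in[-2\varepsilon,2\varepsilon]^{m^2}$.

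Thus (14) applies to every transcript. Since $\sum_oF_o=1$ pointwise, we have $\sum_o\pi(F_o)=\sum_o\nu(F_o)=1$. By (11), the expected error inside the block is at least

$$\frac{(e^{-2/m}-2\zeta')\,m}{1+\zeta}=(1-o(1))m.$$

The blocks consist of disjoint sets of pairs. Summing over the $d^2$ blocks gives $(1-o(1))\,dn/2$.

**A curator succeeds.** Let $z$ be the restriction of an arbitrary input graph to a block, and put

$$s_j(z)=\min\Big\{\sqrt m,\ \min_{\mu'\in\mathcal F_{\omega_j}}|z\triangle\mu'|\Big\}.$$

The curator picks $j$ with probability proportional to $e^{-s_j(z)}$ and then simulates $\Pi_{\omega_j}$ on $z$.

One link changes each $s_j$ by at most 1, so the first step is 2-edge DP. The second step is $2(\varepsilon_0-1)$-edge DP. The curator treats the blocks independently, and each pair lies in at most one block. The whole estimator is therefore $2\varepsilon_0$-edge DP.

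A sample from $\bar\pi/\bar\pi(1)$ is the second coordinate of a pair $(i,\mu)$ drawn with weight $\pi_{\omega_i}(\mu)/K$. Call the pair *ambiguous* if $s_j(\mu)<\sqrt m$ for some $j\ne i$.

At most $(m^2+1)^{\sqrt m}$ matchings lie within distance $\sqrt m$ of $\mu$. By (12) and the independence of the seeds, the expected total weight of the ambiguous pairs is at most

$$(1+\zeta)\,K\,(m^2+1)^{\sqrt m}\cdot\frac2D=o(1).$$

By Markov's inequality, this weight is $o(1)$ with probability tending to one.

For an unambiguous pair we have $s_i(\mu)=0$, and $s_j(\mu)=\sqrt m$ for all $j\ne i$. The curator then picks $i$ except with probability at most $Ke^{-\sqrt m}$. All the seeds are good, so it outputs $C(\mu)$ with overall probability $1-o(1)$.

As in (13), its expected error is at most $(1/\rho'+o(1))m$ per block. In total this is $(1/\rho'+o(1))\,dn/2$. ∎

### A.6 Proof of Theorem 5.2

Fix $R$. Draw an independent good seed $\omega$ for each block, and sample that block's matching from $\pi_\omega/\pi_\omega(1)$, independently across blocks.

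Run the protocols $\Pi_\omega$ of all blocks in parallel, with independent coins. A bit of an adjacency list affects at most one of that node's reports. So this is a one-round $\varepsilon_0$-link LDP protocol. By (13), its expected error is at most $(1/\rho'+o(1))\,dn/2$, for every choice of good seeds.

For the lower bound, consider one block with seed $\omega$. Reveal the matchings of all other blocks to the server, which can only reduce its optimal error. These matchings are independent of $\omega$. Given them, the likelihoods $F_o$ of the outputs of $R$ are admissible and do not depend on $\omega$.

By (11) and (12), the optimal error in this block, averaged over $\omega$, is at least

$$\frac1{1+\zeta}\sum_o\big(m\pi(F_o)-\mathbb E\,\Delta_\omega(F_o)\big)\ge\frac{1-4\zeta}{1+\zeta}\,m.$$

Summing over the blocks, the optimal total error is at least $(1-o(1))\,dn/2$ on average over the seeds. Some choice of seeds attains at least this average. ∎

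### A.7 Proof of Corollary 5.4

Apply Theorem 5.1 with $\varepsilon_0=\kappa\varepsilon$ for a fixed $\kappa\in(0,1)$. Its curator is also $2\varepsilon$-edge DP. Since $\alpha<\frac12$, formula (2) shows that $\rho\to\infty$ as $\kappa\uparrow1$. Letting $\kappa$ increase to 1 slowly enough with $n$ proves the corollary. ∎
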